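# Differential Transcendence of the Optimal Purchasing Threshold for an Ornstein–Uhlenbeck Price with a Deadline and a Constant Holding Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the purchase of an item before a deadline, when its price follows an Ornstein–Uhlenbeck process, is reviewed continuously, and holding costs accrue at a constant rate $h\ge0$. It is optimal to buy when the price falls to a time-dependent threshold. We prove that, for all values of the parameters, this threshold satisfies no algebraic differential equation on any time interval. The same holds for the minimal expected cost at a fixed price in the continuation region. Hence neither is given by a finite formula in elementary functions, normal distribution functions or other differentially algebraic functions, even if implicit equations are allowed. The proof extracts from the long-horizon behavior of the policy a divergent power series that would inherit any such equation, and shows that the growth of its coefficients rules the equation out.

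## 1 Introduction

A buyer who needs an item by a given date, and faces a mean-reverting price, wants a formula for the price at which to buy. Dourban and Yedidsion [10] solved this problem under periodic review, motivated in part by the lack of closed forms in earlier work. They express the cost of waiting through multivariate normal distribution functions and find each threshold by a root search. The dimension of these functions grows with the number of remaining review dates. This leaves the question of whether the underlying continuous-review problem has a single formula. We show that for a constant holding rate it has none, in a broad and precise sense.

Inventory models with random prices go back to Kalymon [17] and Golabi [14], who describe the form of optimal policies. Berling and Martínez-de-Albéniz [3] treat mean-reverting prices and compute their policies numerically.

In optimal stopping, infinite-horizon problems for mean-reverting processes often have constant thresholds with explicit characterizations; see Christensen, Irle and Novikov [7] and Leung and Li [21]. With a deadline, the threshold is the free boundary of a Stefan problem [27], [9]. For the Ornstein–Uhlenbeck ($OU$) process, the known descriptions are nonlinear integral equations, as in Kitapbayev and Leung [18] and Carr and Itkin [6]. Such an equation does not exclude a formula: Shepp's finite-horizon problem for the Brownian bridge has a square-root boundary [26].

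The classical way to exclude formulas is to prove that a function satisfies no algebraic differential equation, as Hölder did for the Gamma function [15]; see [23], [25]. In finance, Gerhold [13] proved that implied volatility is not $D$-finite, which concerns linear equations only. We know of no earlier result that decides the question for a mean-reverting purchasing threshold.

In our problem the threshold has no finite limit as the horizon grows, and the way it escapes gives the proof. For $h>0$ it escapes linearly. Its exponentially small corrections form a series whose coefficients grow at least like $e^{ck^2}$, which a theorem of Maillet [22] forbids. For $h=0$ it escapes like the square root of a logarithm. Its corrections are then governed by the delay equation $U'(t)=-U(t)U(t-2)$, whose associated series diverges slightly more slowly than $\sum k!\,U^k$. This rate is also forbidden. In both cases the corrections are smaller than every term of the leading asymptotic series, and the main work is to show that they inherit a differential equation of the threshold.

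Several tools are borrowed. The regularized kernel follows Buonocore, Nobile and Ricciardi [5]. Analyticity, known for the classical Stefan problem from Friedman [12], is proved with Angenent's scaling device [1]. Lemma 5 is in the spirit of the Gevrey asymptotics of Ramis and Sibuya [24]. Lemma 9 uses weighted convolution norms as in Costin [8]. It reflects the known contrast between the "level $1^+$" divergence of difference equations [16] and the multisummability of solutions of differential equations [4]. Differential transcendence for a related iteration equation is studied by Aschenbrenner and Bergweiler [2].

Section 2 gives the model and the theorem. Section 3 derives an equation for the threshold and estimates its growth. Section 4 proves the theorem, and Section 5 concludes.

## 2 Model

The price satisfies $dX_t=K(\theta-X_t)\,dt+\sigma\,dW_t$, where $K,\sigma>0$. One item must be bought by time $T$, and is held until $T$ at cost rate $h\ge0$. The minimal expected cost is

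$$V(x,t)=\inf_{t\le\tau\le T}E\left[X_\tau+h(T-\tau)\mid X_t=x\right],\tag{1}$$

where $\tau$ is a stopping time. This is the continuous-review version of [10] with a constant holding rate. By Lemma 1 below, it is optimal to buy as soon as $X_t\le b(t)$, for a threshold $b$. We regard $b$ and $V(x,\cdot)$ as functions of the remaining time $T-t\in(0,\infty)$.

**Definition 1** *A real-analytic function $f$ on an interval, or a formal power series $f$, is differentially algebraic ($DA$) if $P(s,f,f',\dots,f^{(n)})=0$ for some nonzero polynomial $P$ with complex coefficients.*

Equivalently, $f$ and its derivatives generate a field of finite transcendence degree over $\mathbb C$. In particular, if $f$ is $DA$ then $f',f'',\dots$ satisfy a polynomial relation with constant coefficients. By analyticity, a relation on a subinterval holds on the whole interval.

The definition by transcendence degree extends to several variables. The class is closed under arithmetic, composition, the implicit function theorem, and primitives of functions of one variable; see [23], [25]. It contains the elementary functions, the hypergeometric, Bessel and elliptic functions with fixed parameters, and the normal distribution functions of each fixed dimension. It therefore contains every finite formula of the type used in [10]. Infinite series and definite integrals with a parameter need not belong to it.

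**Theorem 1** *Let $K,\sigma>0$, $\theta\in\mathbb R$ and $h\ge0$.*

1. *The threshold $b$ is an analytic function of the remaining time on $(0,\infty)$, and is not $DA$ on any interval.*
2. *For each price $x$, the cost $V(x,\cdot)$ is analytic on the half-line of remaining times at which $x>b$, and is not $DA$ on any subinterval of it.*

To normalize the problem, put

$$Z=\frac{\sqrt{2K}}{\sigma}(\theta-X),\qquad s=K(T-t),\qquad \eta=\frac{h\sqrt{2K}}{K\sigma}.$$

With time measured in units of $1/K$, the process $Z$ has generator $L=\partial_z^2-z\partial_z$. Define

$$u(z,s)=\sup_{\tau\le s}E_z\int_0^\tau(\eta-Z_r)\,dr=\sup_{\tau\le s}E_z[Z_\tau+\eta\tau]-z.\tag{2}$$

Then $V=x+h(T-t)-\sigma u/\sqrt{2K}$. We write $b(t)=\theta-\sigma a(s)/\sqrt{2K}$, and prove Theorem 1 for $a$ and $u(z,\cdot)$.

## 3 Free boundary based solution

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The transition density $p_r(z,\cdot)$ of $Z$ is normal, with mean $ze^{-r}$ and variance $1-e^{-2r}$. Put

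$$g(z,s)=E_z(\eta-Z_s)^+,\qquad \kappa(r)=(1-e^{-r})/r.$$

From now on $x$ and $y$ denote values of $Z$, and $C,c$ are positive constants that may change between lines. We use the kernel

$$J(r,x,y)=(x-2\partial_x)p_r(x,y)=p_r(x,y)\left[x\tanh\frac r2+\frac{x-y}{\sinh r}\right].\tag{3}$$

Substituting $y=x-r\mu$ gives $J=r^{-1/2}\tilde J(r,x,\mu)$, where

$$\tilde J=\frac{1}{\sqrt{4\pi\kappa(2r)}}\exp\left(-\frac{r(x\kappa(r)-\mu)^2}{4\kappa(2r)}\right)\left[x\tanh\frac r2+\frac{\mu r}{\sinh r}\right].\tag{4}$$

**Lemma 1** *There is a continuous increasing function $a$, with $a(0)=\eta$ and analytic on $(0,\infty)$, such that for $s>0$ we have $u(z,s)>0$ exactly when $z<a(s)$. The function $q=(a-\eta)a'$ satisfies $0\le q\le2+(\eta+1)a$, and*

$$u(z,s)=\int_0^sE_z\left[(\eta-Z_r)\mathbf 1\{Z_r<a(s-r)\}\right]dr,\tag{5}$$

$$w(z,s):=u_s(z,s)=g(z,s)-\int_0^sp_{s-t}(z,a(t))\,q(t)\,dt.\tag{6}$$

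*For $z<a(s)$, the function $w$ is positive, is analytic in $s$, and solves $w_s=Lw$. It vanishes for $z\ge a(s)$, and $w_z(a(s)-,s)=-q(s)$. With $x=a(s)$,*

$$q(s)=(x-2\partial_x)g(x,s)-\int_0^sJ(r,x,a(s-r))\,q(s-r)\,dr.\tag{7}$$

**Proof.** See Appendix 1. ∎

### 3.1 Growth of the threshold

We repeatedly use the Landau–Kolmogorov inequality for supremum norms on an interval of length $l$:

$$\|f^{(j)}\|\le C_k\left(l^{-j}\|f\|+\|f\|^{1-j/k}\|f^{(k)}\|^{j/k}\right),\qquad 0<j<k.\tag{8}$$

Let $\omega(s)=1$ if $\eta>0$, and $\omega(s)=1/s$ if $\eta=0$. We write $\tilde O(\omega^k)$ for a quantity that is $O(a^C\omega^k)$ as $s\to\infty$, for some $C$.

**Lemma 2** *If $\eta>0$, then $a(s)\ge\eta s-1$ and $a'(s)\to\eta$. If $\eta=0$, then $a(s)\asymp\sqrt{\log s}$ and $s^{-3}\le\phi(a)\le(a+1)/s$ for large $s$. In both cases, $q^{(k)}$ and $a^{(k+1)}$ are $\tilde O(\omega^{k+1})$ for every $k\ge0$.*

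**Proof.** Put $m(x)=\int_x^\infty(z-\eta)\phi(z)\,dz$, which is positive and decreasing for $x\ge\eta$. As $\phi$ is the stationary density, eq. (5) gives

$$\int u(z,s)\phi(z)\,dz=\int_0^s\big(\eta+m(a(t))\big)\,dt.\tag{9}$$

By eq. (2), $u+z$ is nondecreasing in $z$, so $u\le(a-z)^+$. Hence $s(\eta+m(a(s)))\le a(s)+1$, and $a\to\infty$. The bound on $q$ shows that $a'$ is bounded on $[1,\infty)$.

Next we remove the stationary part of the kernel. Put $H=J-x\phi(y)$. We have $g(z,\infty)=\eta+m(\eta)$ and $\int_0^s\phi(a)q\,dt=m(\eta)-m(a(s))$. Thus eq. (7) becomes

$$q(s)=x(\eta+m(x))-\int_0^sH(r,x,a(s-r))\,q(s-r)\,dr+H_0(s,x),\tag{10}$$

where $H_0=(x-2\partial_x)(g(x,s)-g(x,\infty))$. For $r\ge1$ and $x\ge0$, every partial derivative of $H(r,x,y)$ and of $H_0(r,x)$ is $O((1+x)^Ce^{-r})$, uniformly in $y$. For the functions themselves we may take $C=2$.

*First derivative for $\eta=0$.* Here $m=\phi$, so $\phi(a)\le(a+1)/s$. This implies $\phi(a)=O(\sqrt{\log s}/s)$. As $J\ge0$, we have $-H\le x\phi(y)$. Splitting the integral in eq. (10) at $r_0=10\log s$ gives

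$$a'(s)\le\phi(a(s-r_0))+O(s^{-7})=O(\sqrt{\log s}/s).$$

If $a(s-r_0)\ge2\sqrt{\log s}$, then $a'(s)=O(s^{-2})$. Otherwise $a(s)\le2\sqrt{\log s}+o(1)$. Therefore $a(s)\le2\sqrt{\log s}+O(1)$. This proves the claims on $a$ and $\phi(a)$, and the case $k=0$.

*Smallness of the kernel.* Let $\eta\ge0$, $x=a(s)$ and $y=a(s-r)$. For $r\le1$ we regard $H$ as a function of $(r,x,\mu)$, where $\mu=r^{-1}\int_{s-r}^sa'$ is bounded. By eq. (4), all $(x,\mu)$-derivatives of $H$ are $O(x^Cr^{-1/2})$, and

$$|H|+|\partial_\mu H|\le Cr^{-1/2}e^{-cx^2r}.$$

For $1\le r\le\sqrt s$ we have $y\ge0.9x$, so $|H|\le C\min(e^{-cx^2},x^2e^{-r})$. For larger $r$ the bound $Cx^2e^{-r}$ suffices. Hence

$$\int_0^s|H|\,dr+\int_0^1|\partial_\mu H|\,dr\to0.\tag{11}$$

For $\eta>0$, eqs. (10) and (11) give $q/a\to\eta$, so $a'\to\eta$.

*Higher derivatives.* Assume the estimates for all orders below $k$. Differentiating $q=(a-\eta)a'$ gives

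$$a^{(k+1)}=q^{(k)}/(a-\eta)+\tilde O(\omega^{k+1}).$$

We differentiate eq. (10) $k$ times. A smooth cutoff separates the part of the integral with $t=s-r\le2$. We differentiate that part with $t$ fixed, and its derivatives are exponentially small. We differentiate the rest, which is supported in $t\ge1$, with $r$ fixed.

Only two terms contain derivatives of top order. They are $Hq^{(k)}(s-r)$ and, for $r\le1$, $\partial_\mu H\cdot\mu^{(k)}q(s-r)$. Both have small coefficients, by eq. (11) and the boundedness of $q/(a-\eta)$. All other terms are $\tilde O(\omega^{k+1})$ by the induction hypothesis; for $\eta=0$ we also use $\phi(a)=\tilde O(\omega)$. Thus

$$|q^{(k)}(s)|\le Ca^C\omega^{k+1}+o(1)\sup_{[s-\sqrt s,\,s]}|q^{(k)}|+Ce^{-\sqrt s/2}\sup_{[1,s]}|q^{(k)}|.$$

The weight $a^C\omega^{k+1}$ varies by a factor $1+o(1)$ on $[s-\sqrt s,s]$, and by at most a power of $s$ on $[1,s]$. So the running maximum $M(s)$ of $|q^{(k)}|/(a^C\omega^{k+1})$ satisfies $M\le C+M/2$, and is bounded. ∎

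## 4 Threshold Properties

### 4.1 Positive holding cost

Let $\eta>0$, and let $He_k$ be the monic Hermite polynomials for the weight $\phi$. Define

$$c_k=\frac1{k!}\left[\int(\eta-y)^+He_k(y)\phi(y)\,dy-\int_0^\infty e^{kt}He_k(a(t))\phi(a(t))q(t)\,dt\right].\tag{12}$$

The integrals converge by Lemma 2, and $c_0=\eta$. Let $S(Y)=\sum_kc_kY^k$, and let $S_N$ be the sum of its first $N$ terms.

**Lemma 3** *For all large $k$, $|c_k|\ge e^{ck^2}$. For every $N$, uniformly for $|z|\le2\eta s$,*

$$g(z,s)-\int_0^{s/2}p_{s-t}(z,a(t))q(t)\,dt=\sum_{k<N}c_ke^{-ks}He_k(z)+O(s^Ne^{-Ns}).\tag{13}$$

*The expansion may be differentiated in $z$.*

**Proof.** The zeros of $He_k$ lie in $(-2\sqrt k,2\sqrt k)$. The times with $a(t)\le2\sqrt k+1$ satisfy $t=O(\sqrt k)$. They contribute at most $\exp(Ck^{3/2})$ in absolute value to the bracket in eq. (12), as does the first integral. At all later times $He_k(a(t))\ge1$. For a small fixed $\delta>0$, the interval $[\delta k,\delta k+1]$ contributes at least $\exp(\delta k^2-C\delta^2k^2)$ to the second integral. This proves the first claim.

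Mehler's formula states that, with $\rho=e^{-r}$,

$$p_r(z,y)=\phi(y)\sum_k\frac{\rho^k}{k!}He_k(z)He_k(y).\tag{14}$$

For complex $z$ and $\rho$ with $|\rho|\le1/(4+4|z|)$, the left side is holomorphic and bounded by $Ce^{-y^2/4}$. For $r\ge s/2$ and $|z|\le2\eta s+1$, Cauchy's estimate bounds the remainder after $N$ terms by $Cs^Ne^{-Nr}e^{-y^2/4}$. We integrate this bound, using $\int_0^\infty e^{Nt-a^2/4}q\,dt<\infty$. Extending the integrals of the first $N$ terms from $s/2$ to $\infty$ costs $O(e^{-cs^2})$. This gives eq. (13), and Cauchy's estimate in $z$ gives its derivative. ∎

Next we approximate $a'$ by a holomorphic function of $a$ and $ae^{-s}$.

**Lemma 4** *Fix $M>0$ and an integer $N>3M\eta$. For all large integers $R$ there is a function $F$, holomorphic on*

$$\Omega=\{(x,Y):\ 2R<|x|\le\infty,\ |Y|<\exp(-2R^{2/3})\},$$

*with the following properties.*

1. *$F(\infty,Y)=S_N(Y)$.*
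2. *Each $(x\partial_x)^i(Y\partial_Y)^jF$ is bounded on $\Omega$, uniformly in $R$.*
3. *The function $d(s)=a'(s)-F(a(s),a(s)e^{-s})$ and each of its derivatives are $O(e^{-MR})$ where $3R\le a(s)\le R^2$.*

**Proof.** We first localize eq. (7). Let $x=a(s)\in[2R,R^2]$, $Y=xe^{-s}$ and $y(r)=a(s-r)$. Since $a'\to\eta$, we have $x-y\le0.6\,x(1-e^{-r})$ for $r\le s/2$. In this range

$$p_r(x,y)\le C(1+r^{-1/2})\exp(-cx^2\min(r,1)).$$

So the values $R^{3/2}/x^2\le r\le s/2$ contribute $O(\exp(-cR^{3/2}))$ to eq. (7). For $r\ge s/2$ we use eq. (13), and for the remaining values we substitute $r=t/x^2$. As $s\ge R/\eta$, this gives

$$a'(s)=\mathcal W(x,Y)+\frac1x\int_0^{R^{3/2}}\tilde J(r,x,\mu)\,\frac{y(r)-\eta}{x-\eta}\,y'(r)\,\frac{dt}{\sqrt t}+O(e^{-2MR}).\tag{15}$$

Here $\mu=(x-y(r))/r$, and

$$\mathcal W(x,Y)=\frac1{x-\eta}\sum_{k<N}c_k\frac{Y^k}{x^k}\big(xHe_k(x)-2He_k'(x)\big)=S_N(Y)+O(1/|x|).$$

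We now iterate eq. (15) in the complex domain. Choose $Y_0\le1$ such that $|S_N-\eta|\le1/2$ for $|Y|\le Y_0$, and set

$$\Omega_n=\{|x|>R+nR^{-1/3},\ |Y|<Y_0\exp(-nR^{-1/3})\}.$$

Start from $F_0=\eta$. Suppose that $F_n$ is holomorphic on $\Omega_n$ and $|F_n-\eta|\le1$. For $(x,Y)\in\Omega_{n+1}$, solve

$$y'(r)=-F_n\big(y,\ Ye^ry/x\big),\qquad y(0)=x,$$

along the segment $r=t/x^2$, $0\le t\le R^{3/2}$. Since $|r|\le R^{-1/2}$, the arguments of $F_n$ stay in $\Omega_n$. Define $F_{n+1}(x,Y)$ by the right side of eq. (15), with this $y$ and without the error term.

The exponent in eq. (4) equals $-t(\kappa(r)-\mu/x)^2/(4\kappa(2r))$. Its real part is at most $-t/8$, whatever the argument of $x$. Hence $|\tilde J|+|\partial_\mu\tilde J|\le Ce^{-t/10}$. So $F_{n+1}$ is holomorphic and equals $S_N(Y)+O(1/|x|)$, uniformly in $n$. It extends to $x=\infty$, and $|F_{n+1}-\eta|\le1$.

Let $d_n$ be the maximum of $|a'-F_n(a,ae^{-s})|$ over the times with $2R+nR^{-1/3}\le a\le R^2$. The true path $a(s-r)$ solves the equation for $y$ up to an error $d_n$. By Cauchy's estimate, the right side of that equation has a bounded $y$-derivative near the true path. By Gronwall's inequality, the values of $y$, $y'$ and $\mu$ on the two paths differ by $O(d_n)$. Therefore

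$$d_{n+1}\le(C/R)\,d_n+Ce^{-2MR},$$

and $d_R=O(e^{-2MR})$.

Take $F=F_R$. Property 1 holds by construction, and Property 2 follows from Cauchy's estimates. By Lemma 2, each derivative of $d$ is bounded by a power of $R$. Eq. (8) with large $k$ then gives Property 3. ∎

**Lemma 5** *If $a$ is $DA$, then $S$ is $DA$.*

**Proof.** Let $P(a',\dots,a^{(n+1)})=0$, where $P\ne0$ has constant coefficients. With $F$ from Lemma 4, put

$$\mathcal V=F\partial_x+(F/x-1)Y\partial_Y,\qquad \Pi=P(F,\mathcal VF,\dots,\mathcal V^nF)=\sum_k\Pi_k(x)Y^k.$$

The function $\Pi$ is bounded on $\Omega$ uniformly in $R$, so $|\Pi_k|\le C\exp(2kR^{2/3})$. Along the curve $(x,Y)=(a,ae^{-s})$, differentiation in $s$ is the operator $\mathcal V+d\,(\partial_x+x^{-1}Y\partial_Y)$. Hence $a^{(j+1)}=\mathcal V^jF+O(e^{-MR})$ and $\Pi=O(e^{-MR})$ on this curve, for $3R\le x\le R^2$.

We prove the following claim by induction on $k$. *For each $M'>0$, if $M$ is large enough, then $|\Pi_k(x)|\le e^{-M'R}$ for all $|x|\ge3R$ and all large $R$.*

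Fix $\Lambda>6$. On the part of the curve with $\Lambda R\le x\le2\Lambda R$ we have $e^{-3\Lambda R/\eta}\le Y\le e^{-\Lambda R/(2\eta)}$. There,

$$|\Pi_k|\le Y^{-k}\Big(|\Pi|+\sum_{j<k}|\Pi_j|\Big)+e^{o(R)}Y\le e^{-\Lambda R/(3\eta)},$$

provided that $M$ is large enough in terms of $k$ and $\Lambda$. The last step uses the induction hypothesis.

In the variable $\zeta=2R/x$, the function $\Pi_k$ is holomorphic and at most $e^{o(R)}$ in the unit disc. We have just bounded it on the segment $[1/\Lambda,2/\Lambda]$. Apply the two-constants theorem in the disc $|\zeta|<6/\Lambda$ slit along this segment. It gives $|\Pi_k|\le\exp(o(R)-c\Lambda R)$ for $|\zeta|\le3/\Lambda$, where $c$ is independent of $\Lambda$ by scaling. Hadamard's three-circles theorem then gives

$$|\Pi_k|\le\exp\big(o(R)-cR\Lambda/\log\Lambda\big)\qquad\text{for }|\zeta|\le2/3.$$

Since $\Lambda/\log\Lambda\to\infty$, the claim follows.

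At $x=\infty$ the operator $\mathcal V$ reduces to $-Y\partial_Y$. So for $N>k$, $\Pi_k(\infty)$ is the coefficient of $Y^k$ in

$$P\big(S,(-Y\partial_Y)S,\dots,(-Y\partial_Y)^nS\big).$$

This number does not depend on $R$, so it is zero by the claim. ∎

**Proof of Theorem 1 for $h>0$.** Analyticity follows from Lemma 1. Maillet's theorem [22] states that the $k$-th coefficient of a $DA$ formal power series is at most $A^{k+1}(k!)^B$ in modulus, for some constants $A$ and $B$. By Lemma 3, $S$ is not $DA$. By Lemma 5, $a$ is not $DA$.

Now fix $z$. The times $t>s/2$ contribute $O(e^{-cs^2})$ to eq. (6). So $w(z,s)$ has the asymptotic expansion $\sum c_kHe_k(z)e^{-ks}$. Its $s$-derivatives are bounded by interior parabolic estimates, so eq. (8) allows termwise differentiation. If $u(z,\cdot)$ were $DA$, the series $\sum c_kHe_k(z)Y^k$ would therefore be $DA$. For $y=z$ the series (14) has radius of convergence one, so $|He_k(z)|\ge1$ for infinitely many $k$. This again contradicts Maillet's theorem. ∎

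### 4.2 The special case $h=0$

Let $\eta=0$ and $\ell=\log a$. Let $\mathcal S^j$ be the class of smooth functions with $f^{(k)}(s)=O(s^{j-k+\delta})$ as $s\to\infty$, for all $k\ge0$ and $\delta>0$. By Lemma 2, $a\in\mathcal S^0$, while $a'$, $q$ and $\phi(a)$ lie in $\mathcal S^{-1}$.

**Definition 2** *Let $\mathcal R$ be the ring of functions of $a$ that, in each closed subsector of $-\pi/4<\arg a<3\pi/4$, are holomorphic for large $|a|$ and have an asymptotic expansion in $\mathbb C[\ell]((1/a))$.*

By Cauchy's estimates, $\mathcal R$ is closed under $\partial=d/da$, and the expansions can be differentiated.

With $D_\nu$ the parabolic cylinder function, the functions

$$A_\lambda(y)=e^{y^2/4}D_{-\lambda}(y),\qquad B_\lambda(y)=\Gamma(\lambda)A_\lambda(-y)$$

solve $L\psi=\lambda\psi$. Also $A_0=1$ and $\phi\,(B_\lambda A_\lambda'-B_\lambda'A_\lambda)=-1$. The connection formula and the asymptotic expansion of $D_\nu$ [28, §§16.5–16.52] give

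$$A_\lambda(a)=a^{-\lambda}E^-_\lambda(a),\qquad B_\lambda(a)=\frac{a^{\lambda-1}E^+_\lambda(a)}{\phi(a)}+\Gamma(\lambda)e^{i\pi\lambda}A_\lambda(a),\tag{16}$$

where $E^+_\lambda(a)=(-ia)^{1-\lambda}e^{-a^2/4}D_{\lambda-1}(-ia)$. Both $E^\pm_\lambda$ have expansions in powers of $a^{-2}$ with constant term 1. These hold in the sector of Definition 2, uniformly for bounded $\lambda$.

For $n\ge0$ and a fixed real $z$, take the Laurent coefficients

$$\gamma_n^+=[\lambda^n]\,a^\lambda E_\lambda^+,\qquad \gamma_n^-=[\lambda^n]\,\Gamma(\lambda)e^{i\pi\lambda}A_\lambda,\qquad \gamma_n^z=[\lambda^n]\,B_\lambda(z)A_\lambda.$$

They belong to $\mathcal R$, and $\gamma_0^+$ is a unit. As $a\to\infty$,

$$\frac{\gamma_n^+}{\ell^n}\to\frac1{n!},\qquad \frac{\gamma_n^-}{\ell^{n+1}},\ \frac{\gamma_n^z}{\ell^{n+1}}\to\frac{(-1)^{n+1}}{(n+1)!}.\tag{17}$$

**Lemma 6** *For every $N$, modulo $\mathcal S^{-N-1}$,*

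$$\phi(a)\equiv\sum_{n=0}^N\partial_s^n\left[(\gamma_n^++a\phi(a)\gamma_n^-)\,a'\right],\qquad w(z,s)\equiv\phi(a)-\sum_{n=0}^N\partial_s^n\left[a\phi(a)\gamma_n^z\,a'\right].\tag{18}$$

**Proof.** With $y=a(s-r)$, eq. (6) can be written as

$$w(z,s)=\phi(a(s))+[g(z,s)-\phi(0)]-\int_0^s[p_r(z,y)-\phi(y)]\,q(s-r)\,dr.$$

The kernel and its derivatives are $O(e^{-r})$ for $r\ge1$. Its $y$-derivatives are bounded for $r\le1$ and $y\ge|z|+1$. Differentiating as in Lemma 2 shows that $w(z,\cdot)\in\mathcal S^{-1}$.

Let $\psi_\lambda(y)$ be either $B_\lambda(y)$ or $B_\lambda(\min(y,z))A_\lambda(\max(y,z))$. Set $\iota=0$ in the first case and $\iota=1$ in the second. Write $\psi_\lambda=\sum_{n\ge-1}\psi_n\lambda^n$, so that $\psi_{-1}=1$, and put

$$I_n(s)=\int_{-\infty}^{a(s)}w(y,s)\psi_n(y)\phi(y)\,dy.$$

By eq. (9), $I_{-1}=\phi(a)$. For large $s$, Green's formula and the boundary values in Lemma 1 give

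$$I_n'=I_{n-1}-\psi_n(a)\phi(a)q-\iota\,\mathbf 1\{n=0\}\,w(z,s),\qquad n\ge0.$$

Iterating, we obtain

$$\phi(a)-\iota\,w(z,s)=\sum_{n=0}^N\partial_s^n[\psi_n(a)\phi(a)q]+I_N^{(N+1)}.$$

By eq. (16), the sum is the one in eq. (18). It remains to show that $I_N\in\mathcal S^0$.

Since $0\le w\le1+|y|$, we have $I_N=O(a^C)$. All the other terms in the last display lie in $\mathcal S^{-1}$, so $I_N^{(k)}=O(s^{N-k+\delta})$ for $k>N$. Eq. (8) on $[s,2s]$, with $k$ arbitrarily large, gives $I_N\in\mathcal S^0$. ∎

Introduce a formal variable $\varepsilon$ with $\partial\varepsilon=-a\varepsilon$. We say that a function $f(s)$ has the *expansion* $\sum f_k\varepsilon^k\in\mathcal R[[\varepsilon]]$ if

$$f-\sum_{k\le N}f_k(a)\phi(a)^k\in\mathcal S^{-N-1}\qquad\text{for every }N.$$

Expansions respect sums and products. Define $\mathbf F\in\varepsilon\mathcal R[[\varepsilon]]$, $\mathcal D=\mathbf F\partial$ and $\mathbf w$ by

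$$\varepsilon=\sum_{n\ge0}\mathcal D^n\left[(\gamma_n^++a\varepsilon\gamma_n^-)\mathbf F\right],\qquad \mathbf w=\varepsilon-\sum_{n\ge0}\mathcal D^n\left[a\varepsilon\gamma_n^z\mathbf F\right].\tag{19}$$

The first equation determines $\mathbf F$ recursively, because $\gamma_0^+$ is a unit and $\mathcal D$ raises the order in $\varepsilon$.

**Lemma 7** *Expansions are unique. For $j\ge0$, the expansions of $a^{(j+1)}$ and $\partial_s^jw(z,\cdot)$ are $\mathcal D^j\mathbf F$ and $\mathcal D^j\mathbf w$.*

**Proof.** Suppose that $a'$ agrees with $\mathbf F$ modulo $\mathcal S^{-N-1}$, which is true for $N=0$. By the chain rule, each term with $n\ge1$ in the first relation of eq. (18) agrees with its counterpart in eq. (19) modulo $\mathcal S^{-N-2}$. Solving for the term with $n=0$ shows that $a'$ agrees with $\mathbf F$ modulo $\mathcal S^{-N-2}$. So $a'$ has the expansion $\mathbf F$, and $\partial_s$ acts on expansions as $\mathcal D$. The second relation of eq. (18) gives the claim for $w$.

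For uniqueness, let $f_k$ be the first nonzero coefficient in an expansion of the zero function. As $\phi(a)\ge s^{-3}$, we get $f_k(a)=O(a^C\phi(a))$ for large real $a$. For suitable $d$ and $R$, the function $a^{-d}f_k$ is bounded on the part of the first quadrant with $|a|\ge R$. The map $\zeta=a^2+R^4a^{-2}$ sends this region onto the upper half-plane.

We obtain a bounded holomorphic function $f$ that decays exponentially along the positive real axis. But a nonzero bounded holomorphic function on the half-plane satisfies $\int\log|f(\zeta)|\,(1+\zeta^2)^{-1}d\zeta>-\infty$ on the boundary [19]. Hence $f_k=0$, a contradiction. ∎

We now keep only the leading part of each coefficient. Let $G=U+2U^2+8U^3+\cdots$ be the power series determined recursively by

$$G=e^{2\xi}U,\qquad \xi=U\,G(U)\,\partial_U.\tag{20}$$

Formally, eq. (20) says that the solutions of $U'=-UG(U)$ satisfy $U'(t)=-U(t)U(t-2)$.

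**Lemma 8** *If $a$ or $u(z,\cdot)$ is $DA$ on a half-line, then $G$ is $DA$.*

**Proof.** Replace every coefficient in $\mathcal R$ by its asymptotic expansion, and put $U=a\ell\varepsilon$. We then work in the integral domain $\mathbb C[\ell^{\pm1}]((1/a))[[U]]$.

Let $\mathcal O$ be the ring of series $\sum_{j\ge0}e_j(\ell)a^{-j}$ with $e_j\in\mathbb C[\ell^{\pm1}]$ and $e_0\in\mathbb C[\ell^{-1}]$. The constant term of $e_0$ is the *limit* of such a series. Taking limits coefficientwise is a homomorphism $\mathcal O[[U]]\to\mathbb C[[U]]$.

The derivation $\vartheta=-a^{-1}\partial$ sends $\mathcal O$ to elements of limit zero, and $\vartheta U=(1-a^{-2}-a^{-2}\ell^{-1})U$. So $\vartheta$ acts on limits as $U\partial_U$. With $\mathbf G=a\ell\mathbf F$, we have for every integer $j$

$$a\ell^{j+1}\,\mathcal D\big(a^{-1}\ell^{-j}v\big)=-\mathbf G\left(\vartheta+a^{-2}(1+j/\ell)\right)v.\tag{21}$$

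Multiply the first equation of (19) by $a\ell$. Its $n$-th term becomes the result of applying $n$ operators of the form (21) to

$$\big(\ell^{-n}\gamma_n^++U\ell^{-n-1}\gamma_n^-\big)\mathbf G.$$

All coefficients lie in $\mathcal O$, where $\gamma_0^+$ is a unit. Hence the recursion gives $\mathbf G\in U\mathcal O[[U]]$. Call its limit $G$, and put $\xi=UG\partial_U$. By eq. (17) and $UG=\xi U$,

$$U=\sum_{n\ge0}(-\xi)^n\left[\frac G{n!}+\frac{(-1)^{n+1}\xi U}{(n+1)!}\right]=e^{-\xi}G-(e^\xi U-U).$$

This is eq. (20). In the same way, $a\ell\mathbf w$ has the limit $e^\xi U$. By eq. (21), the series $a\ell^{j+1}\mathcal D^j\mathbf F$ and $a\ell^{j+1}\mathcal D^j\mathbf w$ have the limits $e^{2\xi}(-\xi)^jU$ and $e^\xi(-\xi)^jU$.

Suppose that $a$ is $DA$. By Lemma 7, $\mathbf F$ satisfies a differential equation with constant coefficients with respect to $\mathcal D$. So the elements $\mathcal D^j\mathbf F$, together with $a$ and $\ell$, generate a field of finite transcendence degree. Hence the elements $a\ell^{j+1}\mathcal D^j\mathbf F$ satisfy a nonzero polynomial relation over $\mathbb C$. Their limits satisfy the same relation.

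As $e^\xi$ is an automorphism of $\mathbb C[[U]]$, the series $\xi^jU$ are algebraically dependent. The same follows from $\mathbf w$ if $u(z,\cdot)$ is $DA$. The field generated by the $\xi^jU$ thus has finite transcendence degree. It contains $G=\xi U/U$ and is closed under $\partial_U=(UG)^{-1}\xi$. So $G$ is $DA$. ∎

**Lemma 9** *$G$ is not $DA$.*

**Proof.** We bound the coefficients $G_n$ from both sides, and show that a $DA$ series cannot meet both bounds.

*Lower bound.* The recursion (20) shows that $G_n\ge0$. In $\xi^kU/k!$, keep the term $G_nU^{n+1}\partial_U$ of the innermost factor and the term $U^2\partial_U$ of the others. This gives $G_{n+k}\ge n^{k-1}G_n/k!$. Hence, for each fixed $k$,

$$\log G_n\ge(1-1/k)\,n\log n-O(n)\qquad\text{for }n\equiv1\pmod k.\tag{22}$$

*Upper bound.* For $v=\sum v_nU^n$, let $\hat v(\zeta)=\sum_{n\ge1}v_n\zeta^{n-1}/(n-1)!$ be its Borel transform. For $R>0$ and $\nu\ge1$, put

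$$\|v\|=|v_0|+\int_0^R|\hat v(\zeta)|e^{-\nu\zeta}d\zeta.$$

Products correspond to convolutions, and $\Theta=U^2\partial_U$ corresponds to multiplication by $\zeta$. So the norm is submultiplicative, $\|\Theta v\|\le R\|v\|$ and $\|U\|\le1/\nu$.

Write $G=Uf$. Then $\xi=f\Theta$, and eq. (20) reads

$$f=1+U\sum_{k\ge1}\frac{2^k}{k!}\big(f(\Theta+2U)\big)^{k-1}f.$$

For $\nu=4e^{4R+8}$, the right side preserves the set of series with nonnegative coefficients and norm at most 2. Starting from $f=1$, each iteration fixes one more coefficient. Hence $\|f\|\le2$. As $R$ is arbitrary, $\hat f$ is entire.

*Contradiction.* Suppose that $P(U,f,\Theta f,\dots,\Theta^nf)=0$, where $P\ne0$ has least total degree in its last $n+1$ arguments. Let $P_j$ be the partial derivatives in those arguments, evaluated at $f$. By minimality they are not all zero. Let $i$ be their least order in $U$, and put

$$Q(\zeta)=\sum_j\big([U^i]P_j\big)\zeta^j\ne0.$$

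Take $N>i$, and write $f=f_{\le N}+U^Nv$ with $v_0=0$. Then $\hat v$ is entire and has nonnegative coefficients. We expand $P$ about $f_{\le N}$, use $\Theta U^N=U^N(\Theta+NU)$, and divide by $U^{N+i}$. This gives

$$Q(\Theta)v=U\,P^*(U,v,\Theta v,\dots,\Theta^nv)$$

for a polynomial $P^*$. The term free of $v$ is divisible by $U$ because all the other terms are.

The polynomial $Q$ is bounded away from zero on some half-line $[R_0,\infty)$, and $\hat v$ is bounded on $[0,R_0]$. So there are constants $C$ and $d$ such that, for all $R$ and $\nu$,

$$\|v\|\le1\quad\Longrightarrow\quad\|v\|\le C(1+R)^d/\nu.$$

Given $R$, choose $\nu=2C(1+R)^d$. As the upper limit of integration increases from $0$ to $R$, the norm of $v$ can never reach 1. Hence, for $R\ge1$,

$$v_jR^j/j!\le\int_0^R\hat v\,d\zeta\le e^{\nu R}\le\exp(CR^{d+1}).$$

Taking $R=j^{1/(d+1)}$ gives $\log v_j\le\big(1-\frac1{d+1}\big)j\log j+O(j)$. Since $v_j=G_{j+N+1}$, this contradicts eq. (22) for $k>d+1$. ∎

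**Proof of Theorem 1 for $h=0$.** By Lemma 1, an equation on an interval extends to a half-line. Lemmas 8 and 9 exclude it. ∎

## 5 Conclusion

Under continuous review of an $OU$ price and a constant holding rate, neither the optimal purchasing threshold nor the expected cost of waiting satisfies an algebraic differential equation in time. There are no exceptional parameter values. In particular, no formula with finitely many normal distribution functions and root searches gives the exact continuous-review policy, even on a short range of horizons. Integral equations and infinite expansions remain available.

Some restriction on the holding cost is natural, since time-dependent costs can be tuned to produce prescribed thresholds [20]. We have not treated such costs, discounting, or the exponential $OU$ model.

## Appendix 1 Proof of Lemma 1

We solve an integral equation for $q$, and verify that its solution gives the optimal policy.

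**Step 1: verification.** Let $q$ be continuous on $[0,s_1]$, with $q(0)>0$ and $\int_0^sq>0$ for $s>0$. Put $a(s)=\eta+(2\int_0^sq)^{1/2}$, and suppose that

$$\tfrac12q(s)=-g_z(a(s),s)+\int_0^s\partial_zp_{s-t}(a(s),a(t))\,q(t)\,dt.\tag{23}$$

Define $u$ by eq. (5). Its time derivative $w$ is given by eq. (6), is continuous, and solves $w_s=Lw$ off the curve $z=a(s)$.

A change of variables reduces $p$ to the heat kernel, so the jump relation for single-layer potentials [11, Chapter 8] applies. It says that the one-sided limits of $w_z$ at $a(s)\pm$ equal the value obtained by differentiating under the integral, plus $\pm q(s)/2$. By eq. (23),

$$w_z(a(s)+,s)=0,\qquad w_z(a(s)-,s)=-q(s).$$

The energy $\mathcal E(s)=\int_{a(s)}^\infty w^2\phi\,dz$ vanishes at $0$ and satisfies

$$\mathcal E'=-a'\,w(a,s)^2\phi(a)-2\int_a^\infty w_z^2\phi\,dz.$$

For small $s$ we have $a'>0$, so $\mathcal E=0$. Afterwards $a'$ is bounded, and the trace inequality on $[a,a+1]$ gives $\mathcal E'\le C\mathcal E$. So $w=0$ for $z\ge a(s)$. By optional stopping, for $z<a(s)$,

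$$w(z,s)=E_z\left[(\eta-Z_s)^+;\ Z_r<a(s-r)\text{ for all }r<s\right]>0.$$

Hence $q\ge0$ and $a$ is nondecreasing. So $u=\int_0^sw\,dt$ vanishes for $z\ge a(s)$ and is positive otherwise.

By eq. (5) and the Markov property,

$$u(Z_r,s-r)+\int_0^r(\eta-Z_t)\mathbf 1\{Z_t<a(s-t)\}\,dt$$

is a martingale. As $u\ge0$ and $a\ge\eta$, every $\tau\le s$ satisfies $E_z\int_0^\tau(\eta-Z_t)\,dt\le u(z,s)$. Equality holds for the first time at which $Z_t\ge a(s-t)$, capped at $s$. Thus $u$ is the value (2), and $a$ is its threshold.

Combining eq. (23) with $w(a(s),s)=0$ gives eq. (7). Since $J\ge0$, $g(x,s)\le\eta+1$ and $|g_z|\le1$, we get $q\le2+(\eta+1)a$.

**Step 2: scaling.** For $y\in\mathbb R$, $Q\in C[0,1]$ and $v\in[0,1]$, put $r=y^2(1-v^2)/2$ and

$$B(v)=\Big(\int_0^v2tQ(t)\,dt\Big)^{1/2},\qquad \Delta(v)=\sqrt{\frac{1-v^2}{\kappa(2r)}}\left[\frac{B(1)-B(v)}{1-v^2}-\frac{y(\eta+yB(1))\kappa(r)}2\right],$$

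$$\mathcal F(y,Q)=2e^{-y^2/2}\bar\Phi(\Delta(0))-\int_0^1\frac{e^{-r}\Delta\phi(\Delta)}{(1-v^2)\kappa(2r)}\,Q(v)\,2v\,dv.$$

Then eq. (23) reads $q(s)=\mathcal F(\sqrt{2s},Q)$ with $Q(v)=q(sv^2)$.

Consider the convex open set of $Q$ for which $B(v)^2/v^2$ has a positive lower bound. On it, $\Delta/\sqrt{1-v^2}$ depends analytically on $(y,Q)$ in the supremum norm. So $\mathcal F$ is analytic. The variation of $\Delta/\sqrt{1-v^2}$ in a direction $\delta$ is bounded by a multiple of $\int_0^1|\delta|+(1-v)^{-1}\int_v^1|\delta|$. Hence, locally uniformly,

$$|D_Q\mathcal F[\delta]|\le C\int_0^1|\delta(v)|\,(1-v)^{-1/2}dv.\tag{24}$$

For $y=0$ and a constant $Q=\alpha^2$, we have $\Delta=\alpha\sqrt{(1-v)/(1+v)}$. The equation $\mathcal F(0,\alpha^2)=\alpha^2$ becomes

$$\alpha^2(1+j(\alpha))=2\bar\Phi(\alpha),\qquad j(\alpha)=\int_0^1\frac{2v\,\Delta\phi(\Delta)}{1-v^2}\,dv.$$

Here $(\pi-2)\alpha\phi(\alpha)\le j(\alpha)\le(\pi-2)\alpha\phi(0)$. At $\alpha=0.63$, the left side of the equation is below $0.511$ and the right side is above $0.528$. At $\alpha=0.65$, the left side is above $0.523$ and the right side is below $0.516$. We fix a root $\alpha\in(0.63,0.65)$.

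At $(0,\alpha^2)$, a direction with $|\delta(v)|\le v$ produces the variations

$$|\delta B|\le\frac{v^2}{3\alpha},\qquad|\delta B'|\le\frac{4v}{3\alpha},\qquad|\delta\Delta|\le\frac{2\sqrt{1-v^2}}{3\alpha}.$$

Since $|(t\phi(t))'|\le\phi(0)$, the variations of $\bar\Phi(\Delta(0))$, of $Q$ and of $\Delta\phi(\Delta)$ give

$$|D_Q\mathcal F[\delta]|\le\frac{2\phi(\alpha)}{3\alpha}+\alpha\phi(0)+\frac43\alpha\phi(0)<0.96.\tag{25}$$

**Step 3: existence and analyticity.** Write $q(\rho^2t^2/2)=\alpha^2+k(t)$ for $0\le t\le1$. We seek $k$ in the Banach space of continuous functions with $\sup|k(t)|/t<\infty$. On $[0,\rho^2/2]$, eq. (23) becomes

$$k(t)=\mathcal F\big(\rho t,\ \alpha^2+k(t\,\cdot)\big)-\alpha^2.\tag{26}$$

As $\mathcal F(0,\alpha^2)=\alpha^2$, the right side is $O(t)$, locally uniformly for complex $(\rho,k)$. So it is an analytic map into the same space.

At any solution, its derivative in $k$ is a contraction for the equivalent norm $\sup e^{-\nu t}|k(t)|/t$, when $\nu$ is large. Indeed, for $t$ below a small $t_0$ this follows from eq. (25) and continuity. For $t\ge t_0$, eq. (24) bounds the contraction factor by

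$$C\int_0^1e^{-\nu t_0(1-v)}(1-v)^{-1/2}dv,$$

which tends to zero as $\nu\to\infty$. By the implicit function theorem, each solution of eq. (26) continues analytically to nearby values of $\rho$.

For $\rho=0$, $k=0$ is a solution. By Step 1, the solutions for different $\rho>0$ all describe the same threshold. Suppose that they exist exactly up to a finite horizon $s^*$. The bound of Step 1 keeps $a$ and $q$ bounded on $[0,s^*)$. The kernel of eq. (23) is then $O((s-t)^{-1/2})$ for $s$ near $s^*$, so $q$ extends continuously to a solution on $[0,s^*]$. The implicit function theorem continues it further, a contradiction.

Thus $a(\rho^2/2)=\eta+\rho B(1)$ is defined and analytic for all $\rho>0$. Being nondecreasing and nonconstant, $a$ is increasing.

Finally, let $z<a(s_0)$, and split the integral in eq. (6) at a time $t_0$ slightly below $s_0$. The part over $[0,t_0]$ is analytic in $s$ near $s_0$. In the other part, substitute $t=t_0+v(s-t_0)$ and put $r=s-t$. For complex $s$ near $s_0$ the integrand is holomorphic. It is also bounded, because the exponent of $p_r(z,a(t))$ has real part at most $-c/|r|$. Hence $w(z,\cdot)$ is analytic at $s_0$. ∎
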